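\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Stable Strategic Networks under Intermediation Rents:\\
An Exact Size Limit for Multiple Centers\\ and Self-Repair of the Star}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dhamal and Narahari derived conditions under which myopic agents form a star or a $k$-star, a clique of centers with evenly spread leaves. Their conditions for $k\ge3$ exclude intermediation rents, and they examined robustness by simulation. We study how far these results extend in their model, assuming that a direct link is worth more than it costs and that benefits decay to zero. First, for every rent fraction $\gamma>0$, pairwise stable networks with two or more cut nodes have bounded size. When the net value of a link is below the benefit at distance three and $\gamma$ is small, we find the largest such network exactly. It is unique, it is a $k$-star, and it has $\Theta(\gamma^{-2})$ nodes. Second, for each $\gamma>0$ and an explicit interval of link costs, random-order best responses repair any $t$ link edits that leave an $n$-node star connected, with probability $1-O(t\log n/n)$. For small $\gamma$ we construct $t$ edits that cause failure with probability $\Omega(t^2/n^2)$, so the tolerated damage is optimal up to a logarithmic factor. Without rents, two edits already defeat repair.
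\end{abstract}

\section{Introduction}

The owner of a network of self-interested agents cannot dictate its links, but may be able to set the costs and benefits that guide them. Dhamal and Narahari~\cite{DN} asked which settings make a desired topology emerge. In their model, nodes enter one at a time, and the network settles through myopic best responses after each entry. Two nodes that can reach each other only through certain intermediaries pay those intermediaries a fraction $\gamma$ of their mutual benefit.

We show that this rent has two strong effects, however small it is. It caps the size of every stable network with more than one intermediary. It also lets a large star recover from damage without help from the owner. Our results use two standard notions~\cite{JW,DN}.

\begin{definition}
A network is \emph{pairwise stable} (briefly, \emph{stable}) if no node gains by deleting one of its links, and no missing link would raise the utility of one endpoint without lowering that of the other.
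\end{definition}

\begin{definition}
An \emph{edit} adds or deletes one link. The \emph{graph edit distance} between two networks of equal size is the least number of edits that makes them isomorphic.
\end{definition}

\section{Motivation}

The $k$-star is proposed in~\cite{DN} for large networks in which one moderator is not enough. However, for $k\ge3$, all $k$-stars are stable only if $\gamma=0$ \cite[Lemma~1]{DN}. The conditions given for the $2$-star with $\gamma>0$ depend on a bound on the number of nodes \cite[Proposition~4]{DN}. An owner facing a small rent might hope to do better by arranging the moderators differently, with unequal loads, a hierarchy, or a sparser core. We ask how large \emph{any} such network can be.

An owner who settles for a star needs to know whether it will last. In the simulations of \cite[Section~7]{DN}, which report networks of about twenty nodes, one misplaced entrant has three possible effects. The star is restored, or a small defect remains, or the defect grows. The last outcome occurs at low link costs. We ask which outcomes survive in large networks, and how much damage a star can absorb.

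\section{Relevant Work}

Pairwise stability and distance-based benefits come from Jackson and Wolinsky~\cite{JW}. Myopic link dynamics were studied by Watts~\cite{Watts} and by Jackson and Watts~\cite{JWatts}. In Watts's model, which has no rents, the star becomes unlikely to form from the empty network as the population grows.

Rents for essential nodes were introduced by Goyal and Vega-Redondo~\cite{GV}. The idea that rents favor a single center is theirs. Their model has no decay, divides surplus equally among endpoints and essential nodes, and allows richer bilateral deviations. Van der Leij, in~'t~Veld and Hommes~\cite{LVH} show, in an interbank model with competing intermediaries, that core--periphery networks of homogeneous banks are not unilaterally stable. We use only single-link deviations, and we obtain an exact extremal size and quantitative recovery bounds.

The closest work is~\cite{DN}, which also appears in Dhamal's thesis~\cite{Thesis}. Two comparisons made there for $k$-stars are our starting point: a center linking to a foreign leaf, and two leaves linking to each other. We show that they constrain arbitrary networks. We know of no earlier bound of this kind, and of no recovery theorem for a damaged star under these dynamics. The block decompositions and supermartingale arguments that we use are standard tools.

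\section{Contributions of this Paper}

Let $b_i$ be the benefit from a node at distance $i$, let $c$ be the link cost, and put $a=b_1-c$. We assume throughout that $a>0$ and that $b_i$ decreases strictly to $0$.

\begin{itemize}
\item For every $\gamma>0$, stable networks with two or more cut nodes have bounded size. For $a<b_3$ and small $\gamma$, we determine the maximum exactly. It is asymptotic to
\[
\frac{(b_2-a)(b_3-a)}{b_2(2b_2-b_3)}\,\gamma^{-2}.
\]
It is attained only by a $k$-star, which can be grown from a base graph of $O(1/\gamma)$ nodes. (Section~\ref{sec:centers})

\item For every $\gamma>0$ and an explicit open interval of link costs, the star recovers with high probability from any $o(n/\log n)$ edits that keep it connected. On the rest of the interior of the cost range given for the star in~\cite{DN}, we prove this for $0.4\ln n$ edits. For $\gamma=0$ it fails for two edits. (Section~\ref{sec:deviation})

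\item For small $\gamma$ and the same explicit interval, we construct $t$ edits after which recovery fails with probability $\Omega(t^2/n^2)$. So $o(n/\log n)$ cannot be replaced by $\varepsilon n$ for any $\varepsilon>0$. (Section~\ref{sec:deviation})
\end{itemize}

\section{The Model}

\subsection{The Utility Model}

We use the model of~\cite{DN}, with $0\le\gamma<1$ and $b_\infty=0$. Let $l(v,w)$ be the distance between $v$ and $w$. If they are connected, let $E(v,w)$ be the set of other nodes that lie on every path between them. These nodes are \emph{essential} for the pair. The net benefit that $p$ gets from $w$ is
\[
r(p,w)=\begin{cases}
a&\text{if $p$ and $w$ are adjacent},\\
(1-\gamma)b_{l(p,w)}&\text{if some node is essential for them},\\
b_{l(p,w)}&\text{otherwise.}
\end{cases}
\]
The rent that $p$ collects from a pair is $\rho_p(v,w)=2\gamma b_{l(v,w)}/|E(v,w)|$ if $p\in E(v,w)$, and $0$ otherwise. The utility of $p$ is
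\[
u_p(g)=\sum_{w\ne p}r(p,w)+\sum_{\{v,w\}}\rho_p(v,w).
\]
A \emph{broker} is a node that is essential for some pair, that is, a cut node. A \emph{leaf of $x$} is a neighbor of $x$ of degree one. A \emph{$k$-star} is a clique of $k$ centers, each with leaves, whose numbers of leaves differ by at most one. The \emph{gain} of the link $py$ to $p$ is $u_p(g+py)-u_p(g-py)$, whether or not the link is present in $g$.

\subsection{Dynamics of Network Evolution}

At each step, one node is selected uniformly and independently at random. It may delete one of its links, or add one link whose gain to the partner is nonnegative. It takes an action that raises its utility the most, and does nothing if no action raises it. Ties may be broken by any rule that depends only on the past. Evolution ends at a stable network.

In the \emph{recursive process}, a new node then enters through its best available link. To link to a node of degree $d$, it pays a one-time fee $c_0d$.

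\subsection{Basic Properties}

\begin{lemma}\label{lem:mono}
Adding the link $py$ lowers no term of $u_p$, except possibly $r(p,y)$.
\end{lemma}
\begin{proof}
Distances and essential sets of connected pairs can only shrink. The graph $g-p$ does not change, so $p$ stays essential wherever it was essential.
\end{proof}

We can therefore bound a gain from below by counting the change in $r(p,y)$ and in any other terms we choose. We do so without further comment. In particular, every gain is at least $a-b_2$, and bridges are never deleted. Fix $D$ with $b_{D+1}<a$. Every stable network is connected and has diameter at most $D$, as in \cite[Proposition~2]{DN}.

Define
\[
L=\Big\lceil\frac{b_2}{(1-\gamma)(b_2-b_3)}\Big\rceil,\qquad
m_0=\max\Big\{L,\Big\lceil\frac{b_2}{2\gamma(b_2-b_3)}\Big\rceil\Big\}\quad(\gamma>0).
\]

\begin{lemma}\label{lem:attract}
Let $h$ have $m$ leaves, and let $p\ne h$ not be one of them. If $m\ge L$, the link $ph$ has positive gain to $p$. If $\gamma>0$ and $m\ge m_0$, it also has positive gain to $h$.
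\end{lemma}
\begin{proof}
For each leaf $v$ of $h$, the link raises $r(p,v)$ from at most $(1-\gamma)b_3$ to $(1-\gamma)b_2$. It raises $\rho_h(p,v)$ from at most $2\gamma b_3$ to $2\gamma b_2$. In each case the total increase is at least $b_2$, so the gain is at least $a$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $a<(1-\gamma)b_2$, and let $g$ be connected.
\begin{enumerate}
\item[(i)] Let $v$ be a leaf of $x$, and let $p\ne v$ be a neighbor of $x$ that is not a broker. Then the gain of $pv$ to $p$ is $a-(1-\gamma)b_2<0$.
\item[(ii)] If $g$ is stable, a component $S$ of $g-x$ whose nodes are all adjacent to $x$ is a single node.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Any path through $v$ can be shortened using $px$, so $r(p,v)$ is the only term that changes.

(ii) No node of $S$ is a broker. Suppose that a link $py$ lies on a cycle within $S$. Deleting it changes only the term $r(p,y)$ of $u_p$, from $a$ to $b_2$. Hence $S$ is a tree. If it has an end node $y$ with neighbor $p$, deleting $py$ changes only $r(p,y)$, from $a$ to $(1-\gamma)b_2$. This again contradicts stability.
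\end{proof}

\section{Analysis of Topologies with Several Centers}\label{sec:centers}

For $\gamma>0$ and $a\le(1-\gamma)b_3$, put
\[
T=\frac{(1-\gamma)b_3-a}{\gamma},\qquad K=1+\Big\lfloor\frac{T}{b_2}\Big\rfloor,
\]
and let $M$ be the largest integer with $\gamma M(2b_2-b_3)<(1-\gamma)b_2-a$.

\subsection{Sufficient Conditions for a $k$-star with Rents}

The following proposition adapts the calculations of \cite[Appendices C--E]{DN} to positive rents.

\begin{proposition}\label{prop:grow}
Let $\gamma>0$, $a\le(1-\gamma)b_3$, $2\le k\le K$ and $L\le M$. Every $k$-star with between $L$ and $M$ leaves per center is stable. Suppose also that
\[
(1-\gamma)(b_2-b_3)<c_0<(1-\gamma)(b_2-b_4).
\]
Started from the $k$-star with $L$ leaves per center, the recursive process then produces a $k$-star at every size up to $k(M+1)$.
\end{proposition}
\begin{proof}
Links to leaves are bridges, and links between centers are kept by Lemma~\ref{lem:attract}. Two leaves of one center do not link, by Lemma~\ref{lem:local}(i). A link between leaves of different centers has gain
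\[
a-(1-\gamma)b_3+\gamma(k-1)b_2\le0
\]
to both. For a center with $m\le M$ leaves, a link to a foreign leaf has gain
\[
a-(1-\gamma)b_2+\gamma m(2b_2-b_3)<0.
\]
This proves stability.

Put $\theta=c_0/(1-\gamma)-(b_2-b_3)$, so that $0<\theta<b_3-b_4$. Suppose that the $k$-star has $n$ nodes, and that $v$ has degree $d_v$ and $n_3(v)$ nodes at distance three. An entrant linking to $v$ gets
\[
a+(1-\gamma)\big[(n-1)b_3-\theta d_v-(b_3-b_4)n_3(v)\big]>0,
\]
and $v$ accepts. Let $m$ be the least number of leaves at a center. At such a center, the subtracted amount is $\theta(k-1+m)$. It is larger at centers with more leaves. At a leaf, it exceeds $\theta(1+(k-1)m)\ge\theta(k-1+m)$. So the entrant joins a center with the fewest leaves.
\end{proof}

\subsection{The Exact Size Limit}

\begin{theorem}\label{thm:size}
\leavevmode
\begin{enumerate}
\item[(a)] For each $\gamma>0$, stable networks with at least two brokers have bounded size. If $a>(1-\gamma)b_3$, there are none.
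\item[(b)] Fix $(b_i)$ and $0<a<b_3$. For all sufficiently small $\gamma>0$, the maximum size of such a network is exactly
\[
K(M+1)=\big(1+o(1)\big)\frac{(b_2-a)(b_3-a)}{b_2(2b_2-b_3)}\,\gamma^{-2}.
\]
The only one of this size is the $K$-star with $M$ leaves per center.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $g$ be a stable network with $n$ nodes and at least two brokers. Given two brokers, choose on the far side of each a node that it separates from the other. Both brokers are essential for the two chosen nodes. A link between these nodes has gain at least $a-(1-\gamma)b_3$ to each. Hence $a\le(1-\gamma)b_3$, and in particular $D\ge3$.

Let $\epsilon=\min_{2\le i<D}(b_i-b_{i+1})$. Let $n_1$ be the least integer with
\[
(n_1/2-1)\,\epsilon\min\{1-\gamma,\;2\gamma/D\}\ge b_2,
\]
and assume that $n\ge n_1$.

\medskip\noindent\textbf{Step 1: Brokers separate only leaves.}
Let $x$ be a broker, and let $S$ be a component of $g-x$ with $|S|\le n/2$. Suppose that $p\in S$ is at distance two from $x$. There are at least $n/2-1$ nodes $w$ outside $S\cup\{x\}$. For each of them, the link $px$ shortens $l(p,w)\in[3,D]$ by one. This raises $r(p,w)$ by at least $(1-\gamma)\epsilon$, and $\rho_x(p,w)$ by at least $2\gamma\epsilon/D$. Both endpoints gain, a contradiction.

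Thus all of $S$ is adjacent to $x$, and Lemma~\ref{lem:local}(ii) shows that $S$ is a leaf of $x$. Since $g$ is not a star, $g-x$ consists of one or more leaves of $x$ and exactly one further component. Let $B$ be $g$ with all its leaves removed. Then $B$ is connected and has no cut node, and the brokers of $g$ are exactly the nodes that have leaves.

\medskip\noindent\textbf{Step 2: No broker has more than $\max\{M,L\}$ leaves.}
Suppose that $x$ has $m>\max\{M,L\}$ leaves, and let $y$ be a leaf of another broker. The link $xy$ changes $r(x,y)$ from at most $(1-\gamma)b_2$ to $a$. For each leaf $v$ of $x$, it raises $\rho_x(v,y)$ from at most $\gamma b_3$ to $2\gamma b_2$. Its gain to $x$ is therefore at least
\[
a-(1-\gamma)b_2+\gamma m(2b_2-b_3)\ge0.
\]
Its gain to $y$ is positive by Lemma~\ref{lem:attract}, a contradiction.

\medskip\noindent\textbf{Step 3: The core $B$ is small.}
For a broker $x$, put
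\[
\Phi(x)=\sum_{w\in B\setminus\{x\}}b_{1+l(x,w)}.
\]
Let $v,v'$ be leaves of distinct brokers $x,x'$. Adding the path $x,v,v',x'$ to $B$ gives a $2$-connected graph. So the link $vv'$ frees $v$ from rent on every node of $B$. Its gain to $v$ is at least
\[
a-(1-\gamma)b_3+\gamma\Phi(x)=\gamma(\Phi(x)-T),
\]
and likewise for $v'$. Hence \emph{at most one broker has $\Phi(x)>T$}. Every term of $\Phi(x)$ is at least $b_D$, so $|B|\le1+T/b_D$. With Step~2,
\[
n\le(1+T/b_D)(1+\max\{M,L\}),
\]
which proves (a).

\medskip\noindent\textbf{Step 4: The extremal network.}
As $\gamma\to0$ with $a<b_3$, we have $L=O(1)$, $n_1=O(1/\gamma)$ and $K,M,T=\Theta(1/\gamma)$. By Proposition~\ref{prop:grow}, the $K$-star with $M$ leaves per center is stable. Now suppose that $n\ge K(M+1)$. For small $\gamma$ we have $n\ge n_1$, so Steps 1--3 apply.

Call a broker \emph{heavy} if it has at least $L$ leaves. By Lemma~\ref{lem:attract}, the heavy brokers form a clique. Let there be $k$ of them, and let $s=|B|-k$. Then
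\begin{equation}\label{eq:count}
n\le k(M+1)+sL.
\end{equation}
Since $sL=O(1/\gamma)$, we have $k\ge2$. So some heavy broker has $\Phi\le T$, which gives
\[
(k-1)b_2+s\,b_D\le T<Kb_2.
\]
Thus $k\le K$. If $k<K$, then for small $\gamma$,
\[
sL<2(K-k)Lb_2/b_D\le(K-k)(M+1).
\]
By \eqref{eq:count}, this contradicts $n\ge K(M+1)$. Hence $k=K$.

Suppose that $s>0$. As $B$ has no cut node, at least two heavy brokers have a neighbor in $B$ that is not heavy. Each has at least $K$ neighbors in $B$, so each has $\Phi\ge Kb_2>T$. This contradicts Step~3. Therefore $B$ is a clique of $K$ brokers. By Step~2 and $n\ge K(M+1)$, each has exactly $M$ leaves.
\end{proof}

\subsection{Intuition Behind the Limit}

Two different incentives each contribute a factor $1/\gamma$. A broker with too many leaves earns enough rent to take on a rival's leaves. A core with too many nodes lets leaves save enough rent by linking to each other. Core nodes that carry few leaves use up the second allowance while adding little to the size, so the $k$-star cannot be beaten.

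For a fixed number $k\ge2$ of brokers, Steps 1--3 give $n=O(k/\gamma)$ as $\gamma\to0$. A bound on the number of nodes, as in \cite[Proposition~4]{DN}, is thus needed for every topology with two brokers.

\section{Deviation from the Star}\label{sec:deviation}

The star is formed in \cite[Proposition~1]{DN} when $0<a\le(1-\gamma)b_2$ and the entry fee is small. We work in the interior of this range. An adversary makes $t\ge1$ edits to an $n$-node star with center $h$, leaving it connected. The network then evolves with no further entries. We say that it is \emph{repaired} if evolution ends at the star with center $h$. An entrant who attaches to a leaf is the case $t=2$.

\subsection{Results for the Whole Cost Range}

\begin{proposition}\label{prop:zero}
Let $\gamma=0$, $0<a<b_2$ and $n\ge4$. If one leaf $y$ is moved from $h$ to another leaf, the network never becomes a star again.
\end{proposition}
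\begin{proof}
Consider a network in which $h$ is adjacent to every node but $y$, and all other links are incident to $y$. A link between $y$ and a leaf of $h$ has gain $a-b_3$ to both ends. Any other missing link has gain $a-b_2<0$ to at least one end. If $a\le b_3$, the initial tree is therefore stable. If $a>b_3$, no link is deleted, since there are no triangles, and evolution ends at $K_{2,n-2}$.
\end{proof}

With any positive rent, small defects cannot be stable.

\begin{corollary}\label{cor:gap}
Let $\gamma>0$ and $0<a<(1-\gamma)b_2$. A stable network other than the star has graph edit distance more than $(n-1-m_0)/2$ from the star.
\end{corollary}
\begin{proof}
At any smaller or equal distance, some node has at least $m_0$ leaves. By Lemma~\ref{lem:attract}, it is adjacent to every node. By Lemma~\ref{lem:local}(ii), the network is a star.
\end{proof}

So, under these conditions, the constant nonzero deviation called outcome~(C) in~\cite{DN} cannot persist as the network grows. The corollary does not say where evolution ends. The next result, proved in Appendix~\ref{app:general}, does.

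\begin{proposition}\label{prop:log}
Let $\gamma>0$ and $0<a<(1-\gamma)b_2$. Any $t$ edits that keep the star connected are repaired with probability $1-O(3^t\sqrt{t/n})$. This tends to $1$ for $t\le0.4\ln n$.
\end{proposition}

Here and below, constants may depend on $a$, $\gamma$ and $(b_i)$, but not on $n$, $t$ or the rule for ties. In particular, under these conditions a misplaced entrant is corrected with probability tending to one. The failures in \cite[Table~2]{DN} become rare when the deviation occurs in a large star.

\subsection{Repair of Nearly Linear Damage}

Consider the condition
\begin{equation}\label{eq:W}
\max\{(1-2\gamma)b_2,\ (1-\gamma)b_3\}<a<(1-\gamma)b_2.
\end{equation}
For every $0<\gamma<1$, it defines a nonempty open interval of link costs. This interval lies at the low-cost end of the range, which was the least robust end in the simulations of~\cite{DN}.

\begin{theorem}\label{thm:repair}
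Assume $0<\gamma<1$ and \eqref{eq:W}. There is a constant $C$ such that, for all $n\ge3$, any $t$ edits that keep the star connected are repaired with probability at least $1-Ct\ln n/n$.
\end{theorem}

Under \eqref{eq:W}, the network $K_{2,n-2}$ with $n\ge4$ is stable and is $n-1$ edits away from the star. Indeed, each of its links has gain at least $a-(1-\gamma)b_3$, and each missing link has gain $a-b_2$. So $n-1$ edits can defeat repair with certainty. For small $\gamma$, any fixed fraction of $n$ already defeats it with constant probability.

\begin{theorem}\label{thm:lower}
Assume $0<3\gamma b_2\le b_2-b_3$ and $(1-2\gamma)b_2<a<(1-\gamma)b_2$, which imply \eqref{eq:W}. There is an absolute constant $c_1>0$ with the following property. For $n\ge12$ and every even $t$ with $2\le t\le n/2$, some tree obtained from the star by $t$ edits evolves, with probability at least $c_1(t/n)^2$, into a stable network without leaves.
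\end{theorem}

The proofs are in Appendices~\ref{app:repair} and~\ref{app:lower}.

\subsection{Intuition Behind the Bounds}

Repair is a race. While the center has many leaves, rent makes it accept a link from anyone. Meanwhile, the leaves link into the damaged part and cease to be leaves. After $n\tau$ steps, the damage is roughly $te^{-\tau}$, while at least roughly $ne^{-\tau}$ leaves remain. The two can decay at the same rate, so the proof of Theorem~\ref{thm:repair} must bound the rate of repair with the correct leading constant. In Theorem~\ref{thm:lower}, the leaves run out just before the last defect is fixed.

\section{Conclusion}

With a positive rent, no topology with several brokers is stable at all sizes. For small rents and $a<b_3$, the $k$-star is exactly the one that stays stable the longest. The same rent lets the star repair $o(n/\log n)$ edits under condition~\eqref{eq:W}, whereas without rent it cannot repair two.

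Two gaps remain. We do not know whether the logarithm in Theorem~\ref{thm:repair} is necessary. For costs in the range of Proposition~\ref{prop:log} but outside \eqref{eq:W}, we have proved repair only of logarithmically many edits.

\appendix
\section*{APPENDIX}

\section{Proof of Proposition~\ref{prop:log}}\label{app:general}

Call a node other than $h$ a \emph{stray} if it is not adjacent to $h$. Let $z$ be the current number of strays, and let $m$ be the current number of leaves of $h$. Initially $z\le t$ and $m\ge n-1-2t$. The network stays connected, because bridges are never deleted.

\begin{lemma}\label{lem:race}
Let $\gamma>0$, $0<a<(1-\gamma)b_2$ and $m\ge m_0$.
\begin{enumerate}
\item[(i)] No node deletes a link incident to $h$. If $z>0$, a move by $h$ lowers $z$.
\item[(ii)] A move lowers $m$ by at most one, and at most $m+2z$ nodes can make such a move.
\item[(iii)] If $z=0$, the network is repaired with probability one.
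\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from Lemma~\ref{lem:attract}.

(ii) By Lemma~\ref{lem:local}(i), two leaves of $h$ never link. By the same lemma, a move that lowers $m$ is made by a leaf of $h$, a stray, or a broker adjacent to $h$. Distinct brokers adjacent to $h$ separate disjoint nonempty sets of strays from $h$. So there are at most $z$ of them.

(iii) Let $p\ne h$ have degree $d_p$ and lie in the component $Q$ of $g-h$. When $z=0$, its utility is
\[
\text{constant}+(a-b_2)d_p+\gamma b_2|Q|.
\]
Call a set \emph{large} if it has at least $(b_2-a)/(\gamma b_2)>1$ nodes. A link is added only between two distinct large components. In particular, leaves of $h$ remain leaves, so $m\ge m_0$ persists. A deletion splits a component only if the part lost by the deleting node is not large.

The number of large components therefore never rises, and it falls with each addition. So there are only finitely many changes, and evolution reaches a stable network with probability one. That network is the star, by Lemma~\ref{lem:local}(ii).
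\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Put $m_1=m_0+6t+5$. We may assume that initially $m\ge n/2\ge m_1$, since otherwise $n=O(t)$ and the claim is trivial. Stop when $z=0$ or $m<m_1$. By Lemma~\ref{lem:race}(i), this happens with probability one.

Let $F=3^z/\sqrt m$. Before the stop, Lemma~\ref{lem:race} gives
\[
n\,\mathbb E[\Delta F]\le F\Big(-\frac23+\frac{m+2z}{2(m-1)}\Big)\le0,
\]
where the expectation is over the next step. So the stopped process $F$ is a nonnegative supermartingale. If we stop with $z>0$, then $F\ge1/\sqrt{m_1}$. This has probability at most $3^t\sqrt{2m_1/n}$. If we stop with $z=0$, then $m\ge m_0$, and Lemma~\ref{lem:race}(iii) applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:repair}}\label{app:repair}

We keep the notation of Appendix~\ref{app:general}. Condition~\eqref{eq:W} says that $a<(1-\gamma)b_2$ and
\begin{equation}\label{eq:W2}
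a-(1-\gamma)b_2+\min\{\gamma b_2,\ (1-\gamma)(b_2-b_3)\}>0.
\end{equation}

A \emph{block} is a maximal $2$-connected subgraph or a bridge. Root the tree of blocks and cut nodes at $h$. The \emph{top} of a block is its node nearest to $h$. A block is \emph{pendant} if it is a link with an endpoint of degree one, and \emph{proper} otherwise.

A \emph{branch} is a component of $g-h$ with at least two nodes. Branches correspond bijectively to proper blocks containing $h$. Let $q$ be their number. Call the other proper blocks \emph{deep}, and let $\beta$ be their number. We measure the damage by
\[
Y=z+q+2\beta.
\]
Initially $z$ is the number of deleted links, while each of $q$ and $\beta$ is at most the number of added links. So initially $q\le t$ and $Y\le3t$.

\begin{lemma}\label{lem:monotone}
If $m\ge m_0$, no move increases $z$, $q$ or $\beta$.
\end{lemma}
\begin{proof}
For $z$, this is Lemma~\ref{lem:race}(i).

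\smallskip\noindent\textbf{Additions.}
A new link merges the blocks on the tree path between its endpoints. By Lemma~\ref{lem:local}(i), its endpoints are not two leaves of one node. So some merged block is proper. For the same reason, if some merged block contains $h$, then some proper merged block contains $h$. Hence neither $q$ nor $\beta$ rises.

\smallskip\noindent\textbf{Deletions.}
Let $p$ delete the link $py$ of a block $B$. Neither endpoint is $h$, and $B$ is $2$-connected. If $B-py$ is $2$-connected, the counts do not change.

Otherwise some node $x$ separates $p$ from $y$ after the deletion. If $p$ and $y$ were then at distance three or more, the link would have gain at least $a-(1-\gamma)b_3>0$. So $x$ is a common neighbor of $p$ and $y$.

Suppose that $y$ has a neighbor $w\notin\{p,x\}$. Without the link, $x$ separates $w$ from $p$. If $w$ is adjacent to $x$, the link raises $r(p,w)$ from $(1-\gamma)b_2$ to $b_2$. If not, it raises $r(p,w)$ from at most $(1-\gamma)b_3$ to at least $(1-\gamma)b_2$. Either way its gain is positive by \eqref{eq:W2}, a contradiction.

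So $y$ has only the two adjacent neighbors $p$ and $x$. The deletion replaces $B$ by the block $B-y$ and the pendant block $xy$. Again neither count rises.
\end{proof}

Call $p\ne h$ \emph{plain} if every node that it separates from $h$ is a leaf of $p$. A node $p\ne h$ that is not plain is the top of a deep block. So there are at most $\beta$ such nodes.

\begin{lemma}\label{lem:best}
There is a constant $A\ge\max\{8,m_0\}$ such that the following hold whenever $m\ge A(z+1)$.
\begin{enumerate}
\item[(i)] A plain stray, when selected, links to $h$ or to a node of another branch.
\item[(ii)] Let $p$ be a plain neighbor of $h$ in a branch $Q$ that contains $z_Q$ strays. Suppose that another branch contains $\nu\ge A(z_Q+1)$ neighbors of $h$. Then $p$, when selected, links to a node of another branch.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p$ be plain and have $j$ leaves. Its moves do not change the pairs for which it is essential. Up to a constant, its utility is $\sum_wR(w)$, where $w$ ranges over all nodes other than $p$ and its leaves, and
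\[
R(w)=r(p,w)+\frac{2\gamma j\,b_{l(p,w)+1}}{|E(p,w)|+1}.
\]
We have $0\le R(w)\le2(1+j)b_2$. For $w$ not adjacent to $p$, the value $R(w)$ is nonincreasing in $l(p,w)$ and in $|E(p,w)|$. By Lemma~\ref{lem:mono}, a deletion improves on doing nothing by at most $b_2$.

\smallskip\noindent
(i) The node $h$ accepts a link from $p$, by Lemma~\ref{lem:attract}. Compare this link with an alternative: doing nothing, or linking to a node $y$ that is a leaf of $h$ or lies in the branch of $p$.

Let $w\ne y$ be a neighbor of $h$. If $w$ is adjacent to $p$, then $R(w)$ is the same under both options. Otherwise the link $ph$ puts $w$ at distance two. It leaves no essential node if $w$ is in the branch of $p$, and only $h$ if it is not. In the latter case, $h$ is also essential under the alternative. So the link $ph$ is at least as good for $R(w)$.

If $w\ne y$ is a leaf of $h$, then the link $ph$ is better by at least
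\[
(1-\gamma)(b_2-b_3)+\gamma j(b_3-b_4)\ge\kappa(1+j),
\]
where $\kappa=\min\{(1-\gamma)(b_2-b_3),\gamma(b_3-b_4)\}>0$. The remaining nodes $w$ are $h$, $y$ and the other strays, at most $z+1$ in all. Thus the link $ph$ beats these alternatives, and every deletion, once
\[
(m-1)\kappa>2(z+1)b_2+b_2.
\]
This holds for large enough $A$.

\smallskip\noindent
(ii) Let $Q'$ be the other branch, and let $y'\in Q'$ be a neighbor of $h$. We first check that $y'$ accepts a link from $p$. The link changes $r(y',p)$ from $(1-\gamma)b_2$ to $a$. Take a neighbor $w$ of $p$ in $Q$. The link raises $r(y',w)$ by $\gamma b_2$ if $w$ is adjacent to $h$, and by at least $(1-\gamma)(b_2-b_3)$ otherwise. So $y'$ accepts, by \eqref{eq:W2}.

For each of the other $\nu-1$ neighbors $w$ of $h$ in $Q'$, the link raises $R(w)$ from $(1-\gamma)b_2+\gamma jb_3$ to $b_2+2\gamma jb_3$. Its gain to $p$ is therefore at least
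\[
(\nu-1)\gamma b_3(1+j)-b_2.
\]
A link to a node $y$ that lies in $Q$ or is a leaf of $h$ changes $R(w)$ only for $w=y$ and for strays $w\in Q$. Its gain is at most $2(z_Q+1)(1+j)b_2$. For large enough $A$, the link $py'$ beats all such links, all deletions, and doing nothing.
\end{proof}

\begin{lemma}\label{lem:rate}
Let $z\ge1$ and $m\ge A(z+1)$. Let $\nu$ be the largest number of neighbors of $h$ in one branch, and suppose that $\nu\ge2A$. Then the next step satisfies
\[
n\,\mathbb E[\Delta Y]\le-Y+2Az/\nu.
\]
\end{lemma}
\begin{proof}
We add up the decreases in $Y$ over the $n$ possible selections. By Lemma~\ref{lem:monotone}, anything we omit is nonnegative.

\smallskip\noindent\textbf{The center.} It lowers $z$, and contributes at least $1$.

\smallskip\noindent\textbf{Plain strays.} There are at least $z-\beta$ of them, and each lowers $z+q$ by Lemma~\ref{lem:best}(i). Each also merges all blocks between itself and $h$ into a block containing $h$.

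Every deep block $B$ is eliminated in this way by at least two plain strays. To see this, take a proper block $B'$ at or below $B$ with no proper block below it. The nodes of $B'$ other than its top are plain. If there is only one, then $B'$ is a bridge whose lower end has a leaf, and that leaf is plain too. These nodes are strays, because the top of $B$ separates them from $h$.

Since $\beta$ has weight two in $Y$, plain strays contribute at least $(z-\beta)+4\beta$.

\smallskip\noindent\textbf{Neighbors of the center.} Set aside one branch containing $\nu$ neighbors of $h$. In each other branch, choose one neighbor of $h$. At most $\beta$ chosen nodes are not plain. A branch $Q$ with $A(z_Q+1)>\nu$ has $z_Q\ge\nu/(2A)$, so there are at most $2Az/\nu$ such branches. Every remaining chosen node lowers $q$, by Lemma~\ref{lem:best}(ii). These nodes contribute at least $q-1-\beta-2Az/\nu$.

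\smallskip
The three contributions sum to $z+q+2\beta-2Az/\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Put $\lambda=\ln n$ and $C=6eA$. We may assume that $t\le n/(16A\lambda)$, since otherwise $Ct\lambda/n>1$. Then $n\ge16A$ and $t\le n/8$, and initially $m\ge n/2\ge m_0$. Let
\[
\alpha=1-1/\lambda,\qquad F=Y\cdot\min\{m,n/2\}^{-\alpha}.
\]
Stop when $z=0$ or $m<AY\lambda$. Before the stop we have $q\ge1$, so $Y\ge z+1\ge2$ and $m\ge A(z+1)$. All the preceding lemmas therefore apply. The stop occurs with probability one, since each selection of $h$ lowers $z$.

We claim that the stopped process $F$ is a supermartingale. If $m>n/2+1$, the next step cannot increase $F$. So suppose that $m\le n/2+1$. The branches then contain $n-1-m-z\ge n/4$ neighbors of $h$. There are at most $t$ branches, so
\[
\nu\ge n/(4t)\ge4A\lambda.
\]
Lemma~\ref{lem:rate} gives
\[
n\,\mathbb E[\Delta Y]\le-\Big(1-\frac1{2\lambda}\Big)Y.
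\]
Losing a leaf multiplies the second factor of $F$ by at most
\[
\Big(\frac m{m-1}\Big)^\alpha\le1+\frac\alpha{m-1}.
\]
Since $Y$ never rises, we may bound the two effects separately. By Lemma~\ref{lem:race}(ii),
\[
\frac{n\,\mathbb E[\Delta F]}{F}\le-1+\frac1{2\lambda}+\alpha\,\frac{m+2z}{m-1}
\le-\frac1{2\lambda}+\frac{2z+1}{m-1}.
\]
The last term is at most $4Y/m\le4/(A\lambda)\le1/(2\lambda)$. This proves the claim.

Initially $F\le3t(n/2)^{-\alpha}\le6et/n$. If we stop with $z>0$, then $F\ge Y/m>1/(A\lambda)$. By optional stopping, this has probability at most $6eAt\lambda/n$. If we stop with $z=0$, then either no step was taken or $m\ge2A\lambda-1$. In both cases $m\ge m_0$, and Lemma~\ref{lem:race}(iii) completes the repair.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $\delta=(1-\gamma)(b_2-b_3)$. The assumptions give
\begin{equation}\label{eq:low}
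\delta\ge2\gamma b_2>b_2-a,\qquad\text{and hence}\qquad a>b_3.
\end{equation}
In particular, \eqref{eq:W} holds, and a link that lies in no triangle is never deleted.

Choose a leaf $x$ of $h$, and move $j_0=t/2\le n/4$ other leaves from $h$ to $x$. This takes $t$ edits.

\medskip\noindent\textbf{Phase 1: Two competing centers.}
Consider a state in which $h$ and $x$ are adjacent and have $m\ge1$ and $j\ge1$ leaves, respectively. The remaining nodes form a set $W$, and each of them is adjacent to exactly $h$ and $x$. Let $v$ be a leaf of $h$ and $y$ a leaf of $x$. The relevant gains are
\begin{align*}
vx\text{ to }x:&\quad a-(1-\gamma)b_2+\gamma j(2b_2-b_3),\\
vx\text{ to }v:&\quad a-(1-\gamma)b_2+j\delta+\gamma b_2|W|,\\
vy\text{ to }v\text{ and to }y:&\quad a-(1-\gamma)b_2+\delta+\gamma b_2+\gamma b_2|W|.
\end{align*}
All three are positive. By \eqref{eq:low}, the node $v$ strictly prefers $x$ to $y$ if $j\ge2$, and strictly prefers $y$ if $j=1$. The same statements hold with $h$ and $x$ exchanged.

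Nodes of $W$ refuse every new link, and two leaves of one node do not link. No link is deleted. Indeed, the formulas show that links incident to $W$ have positive gain to both ends, and $hx$ has gain at least $a-b_2+\delta>0$ to both ends.

So, while $m,j\ge2$, exactly $m+1$ nodes would move a leaf of $h$ into $W$, namely those leaves and $x$. Exactly $j+1$ nodes would move a leaf of $x$ into $W$. The pair $(m+1,j+1)$ thus evolves like the numbers of red and blue balls in an urn that is emptied in uniformly random order. The urn starts with $n-1-j_0$ red and $j_0+1$ blue balls.

Let $X$ be the number of red balls left at the first time when only two blue balls are left. The blue balls divide the red ones into $j_0+2$ gaps of equal expected size, and $X$ counts the last three gaps. So $\mathbb E X\le3n/j_0$. Also, $X\ge3$ if the last three balls are red. This has probability at least $((n-3-j_0)/n)^3\ge1/8$. By Markov's inequality,
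\[
\Pr[\,3\le X\le48n/j_0\,]\ge1/16.
\]
On this event, the network reaches the state with $j=1$ and $m=X-1\ge2$. Let $y$ be the last leaf of $x$. With probability $m/(m+3)\ge2/5$, the next node selected outside $W$ is a leaf of $h$. That leaf links to $y$.

\medskip\noindent\textbf{Phase 2: The leaves run out.}
The network now consists of the path $h,x,y$, the set $W$, some leaves of $h$, and a nonempty set $V$ of nodes adjacent to exactly $h$ and $y$. Without the leaves of $h$, it is $2$-connected and has diameter two. While $h$ has a leaf, nodes other than $h$ and $y$ behave as follows.
\begin{itemize}
\item A leaf of $h$ links to $y$ and joins $V$. Both ends gain because $a>b_3$, and all other nodes refuse by Lemma~\ref{lem:local}(i).
\item Nodes of $V\cup W$ do nothing. New links have negative gain to them, and links incident to $V$ lie in no triangle. If $w\in W$ deletes $wx$, then $y$ moves from distance two to distance three. If it deletes $wh$, then the nodes of $V$ do. So each link of $w$ has gain at least $a-b_3>0$.
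\item The node $x$ can only delete a link to $W$, which creates one leaf of $h$. New links have negative gain to it, the link $xy$ lies in no triangle, and $xh$ has gain at least $a-b_2+\delta>0$.
\end{itemize}

Generate the selections by independent Poisson clocks of rate one, and put $\tau=\ln X$. With probability $e^{-2\tau}=X^{-2}$, neither $h$ nor $y$ is selected during the next $\tau$ units of time. Condition on this event.

Until the leaves first run out, their number is dominated by a system in which items arrive at rate one and have independent exponential lifetimes of mean one. This system starts with fewer than $X$ items. At time $\tau$, all initial items are gone with probability at least $(1-1/X)^{X-1}\ge1/e$. Independently, the number of surviving arrivals is Poisson with mean at most one. So the network reaches a state without leaves with conditional probability at least $e^{-2}$.

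\medskip\noindent\textbf{Phase 3: The network stabilizes.}
This state is $2$-connected and has diameter two, so every missing link has gain $a-b_2<0$. If $W$ is empty, there are no triangles and the network is stable.

Otherwise, $y$ and the nodes of $V\cup W$ keep their links, for the reasons given above. For $h$ or $x$, deleting a link to $W$ raises utility by $(1-\gamma)b_2-a$. Deleting $hx$ raises it by the larger amount $b_2-a$. So the next change deletes $hx$. The result consists of the five sets $\{h\},W,\{x\},\{y\},V$, with cyclically consecutive sets completely joined. It is $2$-connected, has diameter two, and has no triangles. It is therefore stable, and it has no leaves.

\medskip
Multiplying the probabilities of the phases, this outcome has probability at least
\[
\frac1{16}\cdot\frac25\cdot e^{-2}\Big(\frac{j_0}{48n}\Big)^2=c_1\Big(\frac tn\Big)^2,
\qquad c_1=\frac{1}{40\,e^2\,96^2}.
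\]
This proves Theorem~\ref{thm:lower}.\hfill$\square$

\end{document}
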